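# Autonomous exploration in recurring CMPs: the cost of a change need not grow with the environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must keep track of how to navigate, within radius $L$ and to accuracy $\epsilon$, a controlled Markov process (CMP) whose transition kernel changes $F$ times but takes only $N$ distinct values. We give a meta-algorithm, RECALL, whose number of exploration steps is $\tilde O(NFL^2/\epsilon^2)$ plus a term independent of $F$. Thus the cost of a change does not depend on the number of states or actions. RECALL knows neither $F$ nor $N$, and it needs neither a separation between the CMPs nor a minimum time between changes. A lower bound shows that the linear dependence on $NF/\epsilon^2$ is necessary when $N$ is at most the number of state-action pairs.

## 1 Introduction

An agent that lives long in one place sees it change often, but not always into something new. A building has a day layout and a night layout, and a faulty motor works on some days and fails on others. Such an agent should not have to explore its whole world again after each change. We ask how much it can save when nobody tells it that a change has occurred or which situation has returned.

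We use the autonomous exploration model of Lim and Auer (2012). The learner must find all states that are incrementally reachable in $L$ steps, with policies that reach them in $(1+\epsilon)L$ steps. The stationary problem was further studied by Tarbouriech et al. (2020), Cai et al. (2022) and Chen et al. (2023). With $S$ relevant states and $A$ actions it requires $\Omega(SAL/\epsilon^2)$ steps, and the last two papers match this in the leading term under additional conditions.

Gajane et al. (2019) let the kernel change and counted *exploration steps*, the times at which the learner has no correct solution for the current CMP. For $F$ stationary segments with $S_1,\dots,S_F$ relevant states, the bound for their meta-algorithm MNM is
$$\tilde O\Big(\Big(\sum_{f=1}^F S_fAL^3/\epsilon^3\Big)^2\Big).\tag{1}$$
Running MNM with one of the later stationary algorithms changes the summands but leaves the square. Even without the square, a method that solves a stationary problem in every segment pays in proportion to $SA$ for each change.

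We remove this factor. If the segments use $N$ distinct CMPs, RECALL incurs
$$\tilde O\Big(\frac{NFL^2}{\epsilon^2}+\frac{N^2S^2AL^3}{\epsilon^2}\Big)$$
exploration steps. The size of the environment appears only in a term that is paid once. The same algorithm improves on (1) for every sequence of CMPs, recurring or not. For $N\le SA$, we show that the coefficient of $F$ is optimal up to a factor $L$ and logarithms.

Recurrence has been exploited under other performance measures. Bousquet and Warmuth (2002) introduced long-term memory for prediction with experts, and Zheng et al. (2019) studied it for bandits. Gafni et al. (2026) track a scalar mean that switches among separated recurring values, and identify contamination of stored data as the main obstacle. Brunskill and Li (2013) transfer knowledge among finitely many separated MDPs when task boundaries are announced. The black-box reduction of Wei and Luo (2021) handles unknown changes in reinforcement learning, but it bounds regret and does not use recurrence.

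## 2 Problem Setting

The state space $\mathcal S$ is countable, the action set $\mathcal A$ has $A$ elements, and $s_0$ is the starting state. The transition at time $t$ follows a kernel $P_t$. The sequence $P_1,P_2,\dots$ is arbitrary and unknown, but fixed in advance. We identify a CMP with its kernel. The learner is given $L\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$.

**Assumption 1.** In each CMP, the action RESET leads from every state to $s_0$.

Policies may depend on the history. We write $\tau_m(s|\pi)$ for the expected time that $\pi$ needs to get from $s_0$ to $s$ in the CMP $m$. A *policy on* $\mathcal K\subseteq\mathcal S$ plays RESET outside $\mathcal K$.

**Definition 1 (Incrementally reachable states).** $\mathcal S_L^\to(m)$ is the smallest set $\mathcal K\ni s_0$ that contains every state $g$ for which some policy $\pi$ on $\mathcal K$ has $\tau_m(g|\pi)\le L$.

This finite set is the one that Lim and Auer (2012) define through partial orders; see Chen et al. (2023, Lemma 1).

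**Definition 2 (Exploration steps; Gajane et al., 2019).** A *hypothesis* is a set $\mathcal K$ with a policy $\pi_s$ for each $s\in\mathcal K$. It is *valid* for $m$ if $\mathcal K\supseteq\mathcal S_L^\to(m)$ and $\tau_m(s|\pi_s)\le(1+\epsilon)L$ for all $s\in\mathcal K$. Time $t$ is an *exploration step* unless the learner then holds a hypothesis that is valid for $P_t$.

Given a horizon $T$, a *segment* is a maximal interval of $\{1,\dots,T\}$ on which $P_t$ is constant. Let $F$ be the number of segments and $N\le F$ the number of distinct CMPs among $P_1,\dots,P_T$. Put $S_m=|\mathcal S^\to_{(1+\epsilon)L}(m)|$, let $S_f$ be this number for segment $f$, and let $S=\max_fS_f$. The notation $\tilde O$ hides powers of $\log(2TL/(\epsilon\delta))$.

**The stationary subroutine.** Our subroutine accesses the CMP through short experiments that can be repeated later, much as in the statistical query model of Kearns (1998). Consider a period of $\bar T$ steps, divided into *slots* of $\ell$ steps. A *query* $q$ is an experiment that takes one slot and returns an *answer* in a pseudometric space. The space may depend on $q$, and we always write $d$ for its distance. Each CMP $m$ gives the query a *value* $q(m)$ in that space.

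A *transcript* is a list of *entries* $(q,z)$, each a query with its answer. A *subroutine* is a deterministic rule that, given the transcript so far, either asks another query or halts with a hypothesis. It asks at least one query.

**Definition 3 (Reliable subroutine).** A subroutine is $(\bar T,\bar\delta,\Theta)$-*reliable*, with query counts $Q_m$, if the following hold for every CMP $m$ and all transcripts collected in at most $\bar T$ steps.

- (R1) If $m$ is in force throughout a slot, then, given the past, the answer to the query $q$ asked in it is within $1$ of $q(m)$ with probability at least $1-\bar\delta/(2\bar T)$.
- (R2) As long as all answers are within $\Theta$ of their values in $m$, the subroutine asks at most $Q_m$ queries, and the hypothesis with which it halts is valid for $m$.

**Theorem 1.** *For all $\bar T$, $\bar\delta$ and $\Theta\ge1$ there is a reliable subroutine with*
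$$\ell=\tilde O(\Theta^2L^2/\epsilon^2),\qquad Q_m=\tilde O(LS_m^2A).$$
*If all CMPs under consideration have at most $\Gamma$ successors per state-action pair, and $\Gamma$ is known, there is one with $\ell=\tilde O(\Theta^2\Gamma L^2/\epsilon^2)$ and $Q_m=S_mA$. Here $\tilde O$ hides powers of $\log(2\bar TL\Theta/(\epsilon\bar\delta))$.*

The proof is in Appendix I. The essential point is that $\ell$ does not grow with $S$ or $A$.

## 3 Meta-algorithm for autonomous exploration in recurring CMPs

RECALL is shown in Figure 1. To *retest* an entry $(q,z)$ is to ask $q$ again, and the *discrepancy* is the distance of the new answer from $z$. A *harmonic entry* of a transcript is drawn by picking the $i$-th entry with probability proportional to $1/i$. A slot is *idle* if no hypothesis is held in it. Hypotheses are held only where the figure says so.

For a set $R$ of queries and two vectors of answers, let $\|y-y'\|=\max_{q\in R}d(y_q,y'_q)$, which is $0$ if $R$ is empty. Inside this notation, a CMP $m$ stands for $(q(m))_{q\in R}$.

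---

**Figure 1: The meta-algorithm RECALL**

**Periods.** Start afresh at each time $2^i$, $i\ge0$, with $\bar T=2^i$, $\bar\delta=4^{-i}\delta/2$ and
$$\kappa=\lceil16\ln(10\bar T/\bar\delta)\rceil,\qquad\theta=36\kappa^2+2,\qquad\Theta=\kappa\theta+3.$$
Use a $(\bar T,\bar\delta,\Theta)$-reliable subroutine. For the budgets $B=1,2,4,\dots$, run a forgetful stage, and then one memory stage for each pair of powers of two $1\le n\le W$ with $n^2W\le B$.

**Forgetful stage.** Keep one transcript, initially empty, and hold its hypothesis whenever it has one. Repeat the following until $B$ idle slots have passed.

1. If the subroutine has not halted, ask its next query and append the entry.
2. Retest a harmonic entry. Erase the transcript if the discrepancy exceeds $2$.

**Memory stage.** Start with an empty set $R$ of *probes* and run $n$ *epochs*. An epoch starts with no cells and no reports, and is cut off after $B/n$ idle slots. If there are reports at that point, draw $\kappa$ of them independently, with probabilities proportional to their weights, and add their queries to $R$. Within an epoch, repeat the following.

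1. **Routing.** Ask every probe, obtaining a *signature* $y$. Select the oldest cell $u$ with $\|y-c_u\|\le r_u$. If there is none, create a cell with center $c_u=y$ and radius $r_u=6G$, where $\mathbb P(G=k)=2^{-k}$ for $k\ge1$. Give it an empty transcript, an empty *urn*, and height $J_u=\log_2(W/n)$.

   The transcript of a cell is a stack of blocks. A block of level $j$ consists of $2^j$ *chunks* of $n$ entries. The transcript is *complete* if it is a single block of level $J_u$. If it is complete go to 3, and otherwise go to 2.

2. **Building.** Do one of the following and return to 1.
   - (a) If the top two blocks have the same level $j-1$, take the next step of their *level-$j$ audit*: draw one of their $2^j$ chunks uniformly and retest its entries. The audit finishes after $\kappa2^j$ steps. It *fails* if some entry had discrepancy above $j\theta$ in more than half of its retests. In that case, delete both blocks and *report* the query of one such entry with weight $2^jn$. Otherwise merge the blocks into one of level $j$.
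   - (b) If there are no such blocks, ask the next $n$ queries of the subroutine and push them as a block of level $0$. Once the subroutine has halted or the transcript has $W$ entries, use dummy queries whose answer space is a single point.

3. **Checking.** Hold the hypothesis of the transcript, if it has one. Until an alarm occurs, perform in each slot one of these tests, chosen uniformly.
   - (a) Ask a uniformly drawn probe $q$. Raise an alarm if the answer is farther than $2$ from $y_q$.
   - (b) Retest a harmonic entry. Raise an alarm if the discrepancy exceeds $\Theta-1$.
   - (c) As (b), with an entry drawn uniformly from the urn, with replacement.

   If $R$ or the urn is empty, replace the corresponding test by (b). After an alarm in (a), return to 1. After an alarm at an entry $e$, add a copy of $e$ to the urn and go to 4.

4. **Confirming.** Ask every probe and retest $e$. If some probe answer is farther than $2$ from $y_q$, or the discrepancy is at most $\kappa\theta$, return to 1. Otherwise report the query of $e$ with weight $n$.

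   If this complete transcript has now caused $2^{J_u}$ such reports in total, *retire* it: empty the transcript and the urn, increase $J_u$ by one, and return to 1. Otherwise repeat 4.

---

The alternation of building and checking is inherited from MNM. The difference is that a memory stage keeps many transcripts and selects among them with a few probes. A transcript can therefore be assembled from many short segments and reused later.

**Theorem 2.** *Run RECALL with the first subroutine of Theorem 1. With probability at least $1-\delta$, for all $T$ simultaneously, the number of exploration steps up to time $T$ is*
$$\tilde O\left(\min\Big\{\frac{NFL^2}{\epsilon^2}+\frac{N^2S^2AL^3}{\epsilon^2},\ \ \sum_{f=1}^F\frac{S_f^2AL^3}{\epsilon^2}\Big\}\right).\tag{2}$$
*Under a known branching bound $\Gamma$, the second subroutine gives*
$$\tilde O\left(\frac{\Gamma L^2}{\epsilon^2}\,\min\Big\{NF+N^2SA,\ \ \sum_{f=1}^FS_fA\Big\}\right).\tag{3}$$

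The first expression in each minimum is the main result. The second ensures that (2) improves on (1) even if no CMP ever returns. The following lower bounds are proved in Appendix II.

**Theorem 3.** *Let $S\ge16$ be a power of two, $A\ge3$, $L\ge2\log_2S$ and $\epsilon\le1/8$. Consider CMPs with $S$ states, $A$ actions and $\Gamma=2$.*

*(a) Let $16\le N\le F$. For every learner there are a horizon $T\le FSAL/\epsilon^2$ and a sequence with at most $F$ segments and at most $N$ CMPs on which, with probability at least $1/3$, the number of exploration steps is*
$$\Omega\Big(\frac L{\epsilon^2}\big(F\min\{N,SA\}+NSA\big)\Big).$$

*(b) Suppose that on every sequence with two segments a learner incurs, with probability at least $1/2$, at most $X$ exploration steps up to time $T$. Then $X=\Omega(\log T)$.*

For example, for constant $N\ge16$ and $\Gamma\ge2$, the optimal number of exploration steps lies between $\Omega((F+SA)L/\epsilon^2)$ and $\tilde O((F+SA)L^2/\epsilon^2)$. The number of changes and the size of the environment add rather than multiply.

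Part (b) shows that logarithmic dependence on $T$ is unavoidable. Gajane et al. state (1) without it, and our comparisons allow their bound such a factor too.

**Reasons for the design**

- *Stored answers can be contaminated.* An answer obtained during a change may belong to no CMP at all, and relearning after every such accident would cost $Q_m$ slots per change. The audits ensure that losing $2^j$ chunks takes either about $2^j$ changes or a real disagreement between two CMPs. Hierarchical rewinding of this kind comes from interactive coding (Schulman, 1992).
- *The CMPs need not be separated.* A CMP near the boundary of a cell is routed unpredictably. Geometric radii, as in Linial and Saks (1993), confine each CMP to few cells.
- *There must be few probes.* One probe for each pair of CMPs would cost $N^2$ slots per change. Asking for a logarithmic gap reduces this to $\tilde O(N)$, by the girth argument for greedy spanners (Althöfer et al., 1993).
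- *One wrong entry is hard to find.* The urn keeps the entries that raised alarms, so the search is not repeated whenever a CMP returns. This is in the spirit of mixing past posteriors (Bousquet and Warmuth, 2002).

## 4 Analysis and Proof of Theorem 2

Until Section 4.5 we fix one period. The quantities $F$ and $N$ refer to it, and "CMP" means one of its $N$ CMPs. Let $Q_f$ be the query count of the CMP of segment $f$, and put
$$Q=\max_fQ_f,\qquad Q_\Sigma=\sum_fQ_f,\qquad U=\min\{NF+N^2Q,\ Q_\Sigma\}.$$
Note that $F\le U$. We first collect the probabilistic facts. We then show that every stage with budget $B$, however badly tuned, has $O(\kappa^4(B+U))$ slots that contain exploration steps. Finally, we show that the budget never grows beyond $O(\kappa^4U)$. All constants in $O(\cdot)$ are absolute.

### 4.1 A high-probability event

A *round* is a routing together with the building step after it. It takes $|R|+n\le2\kappa n$ slots. A *visit* is a routing together with the checking and confirming after it. A *confirmation* is one execution of step 4. Any of these, or a slot, is *pure* if it lies within one segment. We write $F_e$ for the number of changes strictly inside an epoch $e$. Among disjoint intervals of the epoch, at most $F_e$ are impure.

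Blocks and audits have level at most $\log_2\bar T\le\kappa-1$. A harmonic draw picks the $i$-th entry with probability at least $1/(\kappa i)$.

We use the following terms.

- A CMP $m$ *belongs* to a cell if some signature $y$ routed to the cell has $\|y-m\|\le3$.
- A query $q$, or a report of it, is *separating* in an epoch if there are CMPs $m,m'$ with $\|m-m'\|\le18\kappa$ and $d(q(m),q(m'))>36\kappa^2$. The norm uses the probes of that epoch.
- A level-$j$ audit is *clean* if fewer than $2^j$ of its rounds are impure.
- A pure checking slot with CMP $m$ is *foreign* if $\|y-m\|>3$. It is a *hit* if test (a) picks a probe with $d(y_q,q(m))>3$.
- An entry $(q,z)$ is *wrong for* $m$ if $d(z,q(m))>\Theta$. Consider a pure slot with CMP $m$ that is either a non-foreign checking slot or a retest in a forgetful stage. It is *misled* if the transcript has an entry that is wrong for $m$. It is a *hit* if such an entry is retested.

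Whether a slot is foreign or misled is determined before its test is drawn. Starting at any slot, we consider three *series*: the foreign slots, the misled slots, and the misled slots with the same CMP and the same complete transcript as the starting slot.

**Lemma 1.** *With probability at least $1-\bar\delta$, all of the following hold.*

- *(G1) Every answer in a pure slot is within $1$ of its value.*
- *(G2) All radii are at most $6\kappa$. In every epoch, each CMP belongs to at most $\kappa$ cells.*
- *(G3) In every finished clean audit, each chunk is drawn, and more than half of the rounds that draw it are pure.*
- *(G4) If an epoch ends with positive reported weight, at least half of which is separating, then a separating query is added to $R$.*
- *(G5) In every series, the conditional hit probabilities of the slots before the first hit sum to at most $\kappa$.*

*Proof.* By (R1), (G1) fails with probability at most $\bar\delta/2$.

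For (G2), a given radius exceeds $6\kappa$ with probability $2^{-\kappa}$. Fix an epoch and a CMP $m$. Call a cell *near* if $\|m-c_u\|\le r_u+3$, and *covering* if $\|m-c_u\|\le r_u-3$. If $m$ belongs to $u$, then $u$ is near. Moreover, no older cell is covering, since it would have accepted the signature first.

The radius is drawn after the center, and $\mathbb P(G\ge x+1\mid G\ge x)\ge1/2$ for every real $x$. So, given the past and given that a new cell is near, it is covering with probability at least $1/2$. The probability that the first $\kappa$ near cells all fail to cover is at most $2^{-\kappa}$.

For (G3), fix a level-$j$ audit and a chunk. Over $\kappa2^j$ draws the chunk is chosen $\kappa$ times in expectation, and at most $\kappa/2$ times with probability at most $e^{-\kappa/8}$. The kernels are fixed in advance and rounds have a fixed length, so the purity of a round is determined before its chunk is drawn. The number of times the chunk is drawn in the first $2^j$ impure rounds is therefore dominated by $\mathrm{Bin}(2^j,2^{-j})$. It reaches $\kappa/4$ with probability at most $e^{e-1}e^{-\kappa/4}$.

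For a given epoch, (G4) fails with probability at most $2^{-\kappa}$.

For (G5), let $p_1,p_2,\dots$ be the hit probabilities along a series. Since $(1-p)e^p\le1$, the process $e^{p_1+\dots+p_k}\mathbf 1\{\text{no hit in the first }k\text{ slots}\}$ is a nonnegative supermartingale. It ever exceeds $e^\kappa$ with probability at most $e^{-\kappa}$.

For (G2)–(G5) we have used at most $8\bar T^2$ events, each of probability at most $6e^{-\kappa/8}$. Their union has probability at most $\bar\delta/2$. ∎

From now on we assume (G1)–(G5). We record three consequences.

1. By (G1), every hit raises an alarm or, in a forgetful stage, erases the transcript.
2. By (R2), the first entry that is wrong for $m$ has index at most $Q_m$. In a memory stage its index is also at most $W$, because dummy entries are never wrong.
3. Call a slot *bad* if it contains an exploration step. If no entry is wrong for $m$, any hypothesis of the transcript is valid for $m$. Hence every bad slot is idle, impure, foreign or misled.

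### 4.2 Bounding the exploration steps in a forgetful stage

**Lemma 2.** *A forgetful stage has $O(\kappa^2B+F)$ bad slots. If it exhausts its budget, then $B=O(\kappa^2Q_\Sigma)$.*

*Proof.* There are at most $B$ idle slots and $F$ impure slots. While a transcript of length $k$ supplies a hypothesis, each misled slot is a hit with probability at least $1/(\kappa k)$. By (G5) there are at most $\kappa^2k+1$ such slots. Entries are appended only in idle slots, so these lengths sum to at most $B$. This proves the first claim.

For the second, count the appends in the pure slots of segment $f$. A transcript started in these slots has discrepancies at most $2$ there. It is therefore not erased there, and it receives at most $Q_f$ entries.

A transcript inherited from earlier can be extended beyond length $Q_f$ only if it has a wrong entry. Each such append, except possibly the last, is followed by a misled slot with hit probability at least $1/(\kappa Q_f)$. By (G5), this transcript receives $O(\kappa^2Q_f)$ entries in the segment.

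Adding the impure slots gives $O(\kappa^2Q_\Sigma)$ appends in total. Every idle slot is an append or directly follows one. ∎

### 4.3 Bounding the exploration steps in a memory stage

**Lemma 3.** *A pure visit ends only when its transcript is retired or its epoch or period ends. Every visit has at most $4\kappa|R|$ foreign slots.*

*Proof.* In a pure visit, any two answers to the same query are within $2$ of each other. So test (a) raises no alarm. After an alarm at an entry, each confirmation finds all probes within $2$ of $y$ and a discrepancy above $\Theta-3=\kappa\theta$. Confirming therefore continues until retirement.

Foreign slots exist only if $R\ne\emptyset$. Each is a hit with probability at least $1/(3|R|)$, and a hit ends the visit. By (G5), a visit has at most $3\kappa|R|+1$ of them. ∎

**Lemma 4.** *The number of misled slots is*

*(i) $O(\kappa^4N\min\{Q,W\}+\kappa^2NF_e)$ in an epoch $e$;*

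*(ii) $O(\kappa^2(B+Q_\Sigma))$ in a whole memory stage.*

*Proof.* (i) Fix a CMP $m$ and a complete transcript $\sigma$, regarded as one object from its completion to its retirement. Let $M_\sigma$ be the number of visits to $\sigma$. Its urn never has more than $M_\sigma$ items.

Consider the misled slots with CMP $m$ and transcript $\sigma$. Before the first hit among them, test (b) gives a hit probability of at least $1/(3\kappa\min\{Q,W\})$. After $k\ge1$ hits, the urn has at least $k$ items that are wrong for $m$, so test (c) gives a hit probability of at least $k/(3M_\sigma)$. There are at most $M_\sigma$ hits. Applying (G5) between consecutive hits bounds the number of these slots by
$$3\kappa^2\min\{Q,W\}+\sum_{k=1}^{M_\sigma}\frac{3\kappa M_\sigma}k+M_\sigma=O\big(\kappa^2(\min\{Q,W\}+M_\sigma-1)\big).\tag{4}$$

Such slots exist only if $m$ belongs to the cell of $\sigma$. A cell has at most $\kappa$ complete transcripts, because their heights differ. By (G2), at most $\kappa^2N$ pairs $(m,\sigma)$ contribute. By Lemma 3, all visits to $\sigma$ but the last are impure, so $\sum_\sigma(M_\sigma-1)\le F_e$, where the sum is over visited transcripts. Summing (4) over the pairs gives (i).

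(ii) By (G5), the part of a visit that lies in segment $f$ has $O(\kappa^2\min\{Q_f,W\})$ misled slots. Each segment meets at most two impure visits, so impure visits contribute $O(\kappa^2Q_\Sigma)$. Each complete transcript has at most one pure visit and took at least $W$ idle slots to write. Hence there are at most $B/W$ pure visits, and they contribute $O(\kappa^2B)$. ∎

**Lemma 5.** *Every memory stage with budget $B$ has $O(\kappa^4(B+U))$ bad slots.*

*Proof.* There are at most $B$ idle slots and $F\le U$ impure slots. A visit spends $|R|$ idle slots on routing before it starts checking, so Lemma 3 allows at most $4\kappa B$ foreign slots.

By distinguishing the cases $n\ge N$ and $n<N$, we get
$$nN\min\{Q,W\}\le n^2W+N^2Q\le B+N^2Q.$$
Summing Lemma 4(i) over the $n$ epochs thus gives $O(\kappa^4(B+N^2Q+NF))$ misled slots. Taking the smaller of this and Lemma 4(ii) proves the claim. ∎

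### 4.4 Bounding the number of stages

We now show that a well-tuned memory stage cannot exhaust a large budget. A long epoch produces much reported weight. Little of this weight can be blamed on changes, and only few epochs can find a separating query.

**Lemma 6.** *The non-separating reports of an epoch $e$ have total weight at most $4nF_e$.*

*Proof.* By (G2), two CMPs that belong to the same cell are within $2(6\kappa+3)\le18\kappa$ of each other. So a query is separating if its values in two such CMPs are more than $\theta-2=36\kappa^2$ apart. By (G1), the CMP of a pure round belongs to the selected cell.

The *certificate* of a block is the audit that formed it or, at level $0$, the round that wrote it. Call such a round clean if it is pure. At every level $j$, an unclean certificate then contains at least $2^j$ impure rounds. If a level-$j$ block has a clean certificate, each of its entries $(q,z)$ satisfies
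$$d(z,q(m))\le j\theta+1\quad\text{for some $m$ belonging to the cell.}\tag{5}$$
For $j=0$ this is (G1). For $j\ge1$, at least half of the retests of the entry had discrepancy at most $j\theta$, and by (G3) one of these was in a pure round.

*Reports from audits.* Suppose that a clean level-$j$ audit fails at $(q,z)$. By (G3), some pure round had discrepancy above $j\theta$. So $d(z,q(m'))>j\theta-1$ for some $m'$ belonging to the cell. If the level-$(j-1)$ block containing the entry also has a clean certificate, then (5) shows that $q$ is separating.

A non-separating report of weight $2^jn$ can thus be charged to a failed audit or a certificate with at least $2^{j-1}$ impure rounds. Nothing is charged twice, because the blocks are deleted. Different audits and writing rounds share no rounds. These reports therefore weigh at most $2nF_e$.

*Reports from confirmations.* Impure confirmations contribute at most $nF_e$. Consider a pure confirmation with CMP $m'$ that reports the query of $(q,z)$. Then $\|y-m'\|\le3$, so $m'$ belongs to the cell, and $d(z,q(m'))>\kappa\theta-1$.

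If the complete transcript has a clean certificate, then (5) and $J_u\le\kappa-1$ show that $q$ is separating. If not, the certificate has at least $2^{J_u}$ impure rounds, while all reports caused by this complete transcript weigh at most $2^{J_u}n$. Such transcripts contribute at most $nF_e$ in total. ∎

**Lemma 7.** *Let $n\ge N$ and $W\ge Q$. An epoch $e$ with total reported weight $w$ has $O(\kappa^4(w+NW+nF_e))$ idle slots.*

*Proof.* We first count the chunks written. At most $w/n$ are deleted or retired. At the end, a cell $u$ holds at most $2^{J_u}$ chunks, because block levels strictly decrease up the stack except possibly for the top two. There are three kinds of cells.

- A cell that has retired a transcript holds at most twice as many chunks as its last retired transcript had. These cells hold at most $2w/n$ chunks together.
- Among the other cells, at most $\kappa N$ have a CMP belonging to them, by (G2). Each holds at most $W/n$ chunks.
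- In the remaining cells all rounds are impure, so they hold at most $F_e$ chunks together.

So $k\le3w/n+\kappa NW/n+F_e$ chunks are written. A chunk takes part in at most one audit per level, and an audit uses at most $\kappa$ rounds per chunk. Hence there are at most $\kappa^2k+1$ rounds, and they take $O(\kappa^3(w+\kappa NW+nF_e))$ slots.

At most $w/n$ transcripts are retired, so by Lemma 3 there are at most $F_e+w/n+1$ visits. At most $w/n$ confirmations produce a report, and each visit has at most one other confirmation. Each routing or confirmation takes at most $2\kappa n$ slots, and each visit has at most $4\kappa^2n$ foreign slots. Since $n\le W$, all of these contribute $O(\kappa^2(w+W+nF_e))$.

It remains to count the other idle checking slots. Since $W\ge Q$, a complete transcript without a hypothesis has a wrong entry for every CMP, by (R2). These slots are therefore impure or misled, and Lemma 4(i) completes the proof. ∎

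**Lemma 8.** *Fewer than $2N$ epochs of a memory stage add a separating query to $R$.*

*Proof.* For each such epoch, choose one added separating query and join the two CMPs that witness it by an edge. This gives a multigraph without loops on $N$ vertices.

Suppose that it has a cycle of length at most $2\kappa$, where parallel edges count as a cycle of length two. Let $\{m,m'\}$ be the earliest edge of the cycle and $q$ its query. Then $q$ is a probe in the epochs of all other edges of the cycle, so its value changes by at most $18\kappa$ along each of them. Hence
$$d(q(m),q(m'))\le(2\kappa-1)\,18\kappa<36\kappa^2,$$
which contradicts the choice of $m$ and $m'$. So there is no such cycle.

Now suppose that there are at least $2N$ edges. Repeatedly delete vertices of degree at most two. This removes at most $2(N-1)$ edges, so it leaves a nonempty graph of minimum degree at least three. As there is no cycle of length at most $2\kappa$, the non-backtracking paths of length $\kappa$ from one vertex have distinct endpoints. There are at least $2^\kappa>\bar T\ge N$ such paths, a contradiction. ∎

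**Lemma 9.** *Every stage that is started has $B=O(\kappa^4U)$.*

*Proof.* If $U=Q_\Sigma$, this follows from Lemma 2, since the budget doubles only after a forgetful stage has exhausted it.

Otherwise $NF<Q_\Sigma\le FQ$, so $N<Q$. Let $n$ be the least power of two with $n\ge4N$, and $W$ the least power of two with $W\ge\max\{n,Q\}$. Then $n\le8N$ and $W\le8Q$, so this pair is scheduled for every budget $B\ge512N^2Q$.

Suppose that the stage $(B,n,W)$ finishes all its epochs. By Lemma 8, at least $n/2$ of them add no separating query. In each of these, (G4) and Lemma 6 give $w\le8nF_e$, and so Lemma 7 gives
$$B/n=O\big(\kappa^4(NW+nF_e)\big).$$
Summing over $n/2$ such epochs yields $B=O(\kappa^4(nNW+nF))=O(\kappa^4U)$. For the first budget that exceeds both this bound and $512N^2Q$, the stage therefore lasts until the end of the period if it is reached. ∎

### 4.5 Proof of Theorem 2

*Proof.* A budget $B>1$ is reached only after at least $B/2$ slots, so $B\le2\bar T$. Thus a period uses $O(\kappa)$ budgets, with $O(\kappa^2)$ stages each. By Lemmas 2, 5 and 9, the number of bad slots in the period is
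$$\sum_BO\big(\kappa^2\cdot\kappa^4(B+U)\big)=O(\kappa^{10}U).$$
Fewer than $\ell$ steps are left over after the last slot. With probability at least $1-\bar\delta$, the period therefore has $O(\kappa^{10}\ell U)$ exploration steps.

For each time $t$, apply this bound to the period containing $t$, with the kernel sequence frozen after $t$. Freezing does not affect the process up to $t$, and the resulting bound involves only $P_1,\dots,P_t$. All these bounds hold together except with probability $\sum_{i\ge0}2^i\cdot4^{-i}\delta/2=\delta$.

Given $T$, add the bounds for $t=T$ and for the ends of the at most $\log_2T$ earlier periods. Since $\Theta=O(\kappa^3)$, inserting $\ell$ and $Q_m$ from Theorem 1 gives (2) and (3). ∎

## 5 Concluding remarks

When CMPs recur, a change costs $\tilde O(NL^2/\epsilon^2)$ exploration steps in the amortized sense, however large the environment is. Section 4 uses only Definition 3, so it applies to any learning problem with a reliable subroutine.

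Some gaps remain. The cost per change exceeds the lower bound by a factor $L$. The one-time term exceeds it by a factor $NSL^2$ in (2) and $N\Gamma L$ in (3). The powers of the logarithm are large and have not been optimized. Finally, the analysis uses that the kernel sequence is fixed in advance, and it does not cover changes that react to the learner.

## Appendix I: Proof of Theorem 1

The subroutine enlarges a known set in sweeps, as in Tarbouriech et al. (2020) and Chen et al. (2023). Its errors are controlled by a total variance argument in the style of Azar et al. (2013). Put
$$H=\lceil4L\rceil\,\lceil\log_2(12/\epsilon)\rceil\ge16L,\qquad\gamma=\frac{\epsilon L}{112H},\qquad\beta=\frac{\gamma}{\sqrt H\ln(2H)}.$$

**The subroutine.** Start with $\mathcal K=\{s_0\}$ and an arbitrary $\pi_{s_0}$. Every other $s\in\mathcal K$ will have a policy $\pi_s$ that repeats a *cycle* of $H$ steps followed by RESET.

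A *trial* for $(s,a)\in\mathcal K\times\mathcal A$ plays RESET and then runs $\pi_s$ for at most $\lceil\log_{3/2}(4/\beta^2)\rceil$ cycles. On first being at $s$, it plays $a$ and outputs the next state. If it never reaches $s$, it outputs $\bot$. Trials are padded to a common length $\tilde O(L)$. A query consists of $\nu$ trials, with $\nu$ chosen below. Its answer is their empirical distribution on $\mathcal S\cup\{\bot\}$, and its value in $m$ is the law of one trial in $m$.

A *sweep* computes functions $V_h^g$ on $\mathcal S\cup\{\bot\}$ for all $g\in\mathcal S\setminus\mathcal K$. Set $V_h^g(g)=0$ for all $h$, and $V_H^g(x)=3L$ for $x\ne g$. For $h=H-1,\dots,0$, ask one query for each $(s,a)\in\mathcal K\times\mathcal A$, call the answer $\hat p_{h,s,a}$, and set
$$V_h^g(x)=\begin{cases}1+\min_a\hat p_{h,x,a}V_{h+1}^g,&x\in\mathcal K,\\ 1+V_{h+1}^g(s_0),&x\notin\mathcal K\cup\{g\}.\end{cases}$$
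Here $pV$ denotes the mean of $V$ under $p$. All these functions take values in $[0,2H]$.

After the sweep, add to $\mathcal K$ every $g$ with $V_0^g(s_0)\le(1+\epsilon/2)L$. In step $h$ of its cycle, $\pi_g$ plays a minimizing action in the old set $\mathcal K$ and RESET elsewhere. Halt if no state was added.

If $g$ occurs in no answer, then $V_h^g(x)=3L+H-h$ for all $x\ne g$, and $g$ is not added. So only finitely many goals need to be handled.

**Proof of (R1).** For a query at index $h$, let $\mathcal E$ consist of all sets $\{V_{h+1}^g>x\}$ with $g\notin\mathcal K$ and $x\in\mathbb R$, together with their complements. This class is fixed before the query is asked. Define
$$d(p,p')=\frac{2\Theta}\beta\,\sup_{E\in\mathcal E}\big|\sqrt{p(E)}-\sqrt{p'(E)}\big|.$$
At most $\bar T$ goals occur in the answers, and the level sets for each goal are nested. The other goals contribute only trivial sets, singletons and their complements. Hence $\mathcal E$ has at most $\Pi=2(\bar T+1)(2\nu+2)$ traces on any $2\nu$ points.

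We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). They state that the empirical distribution $\hat p$ of $\nu$ independent draws from $p$ satisfies, with probability at least $1-2\eta$ and for all $E\in\mathcal E$,
$$|\hat p(E)-p(E)|\le2\sqrt{\max\{p(E),\hat p(E)\}\,\ln(4\Pi/\eta)/\nu}.$$
This implies $|\sqrt{\hat p(E)}-\sqrt{p(E)}|\le2\sqrt{\ln(4\Pi/\eta)/\nu}$. Taking $\eta=\bar\delta/(4\bar T)$, we obtain (R1) with $\nu=\tilde O(\Theta^2/\beta^2)=\tilde O(\Theta^2L/\epsilon^2)$. Thus $\ell=\tilde O(\Theta^2L^2/\epsilon^2)$.

**Proof of (R2).** Fix a CMP $m$ with kernel $P$, and suppose that all answers are within $\Theta$ of their values. We show by induction over the sweeps that $\mathcal K\subseteq\mathcal S^\to_{(1+\epsilon)L}(m)$, that $\tau_m(s|\pi_s)\le(1+\epsilon)L$ for $s\in\mathcal K$, and that a cycle of $\pi_s$ misses $s$ with probability at most $2/3$.

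*One-step error.* By the induction hypothesis, a trial outputs $\bot$ with probability at most $\beta^2/4$. Its law is therefore within $\beta^2/4$ of $p=P(\cdot|s,a)$ in total variation. Since $|\sqrt x-\sqrt{x'}|\le\sqrt{|x-x'|}$, the answer $\hat p$ satisfies $|\sqrt{\hat p(E)}-\sqrt{p(E)}|\le\beta$ for all $E\in\mathcal E$.

Let $V=V_{h+1}^g$, let $\sigma^2$ be its variance under $p$, and let $u(x)=\min\{p(V>x),p(V\le x)\}$. Then
$$|\hat p(V>x)-p(V>x)|\le2\beta\sqrt{u(x)}+\beta^2.$$
Chebyshev's inequality gives $\sqrt{u(x)}\le\min\{1,\sigma/|x-pV|\}$. Integrating over $x\in[0,2H]$ yields
$$|\hat pV-pV|\le4\beta\big(1+\sigma\ln(2H)\big)+2H\beta^2.\tag{6}$$

*Accumulated error.* Fix $g\notin\mathcal K$ and drop it from the notation. Let $X_0=s_0,\dots,X_H$ be the trajectory in $m$ of a deterministic Markov policy $\pi$ on $\mathcal K$, with $g$ made absorbing. Let $\xi$ be the hitting time of $g$, and put
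$$C(\pi)=\mathbb E\min\{\xi,H\}+3L\,\mathbb P(\xi>H).$$
Let $\mu_h$ and $\sigma_h^2$ be the conditional mean and variance of $V_{h+1}(X_{h+1})$ given $X_h$. If $X_h\in\mathcal K$, let $e_h$ be the left side of (6) for the pair played at step $h$. Otherwise let $e_h=0$. Put $D=\mathbb E\sum_{h<H}e_h$.

By construction, $V_h(X_h)\le\mathbf 1\{X_h\ne g\}+\mu_h+e_h$. For the minimizing policy $\hat\pi$ we also have $V_h(X_h)\ge\mathbf 1\{X_h\ne g\}+\mu_h-e_h$. Telescoping gives
$$V_0(s_0)\le C(\pi)+D(\pi),\qquad C(\hat\pi)\le V_0(s_0)+D(\hat\pi).\tag{7}$$
The first one-step inequality also gives $V_h(X_h)^2-\mu_h^2\le4H(1+e_h)$. Therefore
$$\mathbb E\sum_{h<H}\sigma_h^2=\mathbb EV_H(X_H)^2-V_0(s_0)^2+\mathbb E\sum_{h<H}\big(V_h(X_h)^2-\mu_h^2\big)\le8H^2+4HD\le(3H+D)^2.$$
By (6) and the Cauchy–Schwarz inequality,
$$D\le4\beta H+2H^2\beta^2+4\gamma(3H+D)\le14\gamma H+4\gamma D.$$
As $\gamma\le1/8$, we conclude that $D\le28\gamma H=\epsilon L/4$.

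*Added states.* If $g$ is added, (7) gives $C(\hat\pi)\le(1+\epsilon)L\le2L$. The probability $\rho$ that a cycle misses $g$ is thus at most $2/3$. Since $C(\hat\pi)\le3L-1$,
$$\tau_m(g|\pi_g)=\frac{\mathbb E\min\{\xi,H\}+\rho}{1-\rho}=\frac{C(\hat\pi)-(3L-1)\rho}{1-\rho}\le C(\hat\pi)\le(1+\epsilon)L.$$
The policy $\pi_g$ is a policy on $\mathcal K\subseteq\mathcal S^\to_{(1+\epsilon)L}(m)$, so $g\in\mathcal S^\to_{(1+\epsilon)L}(m)$. This completes the induction. There are at most $S_m$ sweeps, and hence at most $HS_m^2A$ queries.

*No state is missed.* Suppose that some policy on $\mathcal K$ reaches $g\notin\mathcal K$ in expected time at most $L$. Merging the states outside $\mathcal K\cup\{g\}$ gives a finite shortest path problem with unit costs. It has a deterministic stationary policy $\pi$ that is optimal from every state (Bertsekas and Tsitsiklis, 1991).

Because RESET is available, $\pi$ needs at most $L+1\le2L$ expected steps from every state. Markov's inequality, applied to successive intervals of $\lceil4L\rceil$ steps, gives $\mathbb P(\xi>H)\le\epsilon/12$. Thus $C(\pi)\le(1+\epsilon/4)L$, and by (7) the state $g$ is added. When the subroutine halts, $\mathcal K$ therefore has the closure property of Definition 1 and contains $\mathcal S_L^\to(m)$.

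**Bounded branching.** Let $\mathcal E$ be the class of all subsets. The law of a trial has at most $\Gamma+1$ support points, so the deviation inequality applies with $\Pi=2^{\Gamma+1}$. This gives $\nu=\tilde O(\Theta^2\Gamma L/\epsilon^2)$. The query for $(s,a)$ now depends neither on $h$ nor on the sweep, so we ask it once and reuse the answer. The proof of (R2) is unchanged, and at most $S_mA$ queries are asked. ∎

## Appendix II: Proof of Theorem 3

We embed a bandit problem in a CMP, as Cai et al. (2022) do in the stationary case. Take a complete binary tree of depth $b=\log_2S-1$ with root $s_0$, and one further state $g$. At an inner node, two actions lead deterministically to the children.

An *arm* is a leaf together with an action other than RESET, so there are $Z=S(A-1)/2\ge16$ arms. Pulling an arm leads to $g$ with its success probability, and otherwise stays at the leaf. All remaining actions other than RESET leave the state unchanged.

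Put $\lambda=L-b\ge L/2$, $p_1=1/\lambda$ and $p_0=(1-4\epsilon)/\lambda$. In the CMP $m_0$, all arms have success probability $p_0$. In $m_i$, for $1\le i\le Z$, arm $i$ has $p_1$ instead. Then $g\in\mathcal S_L^\to(m_i)$ for $i\ge1$.

**Part (a).** We first show that a hypothesis is valid for at most four of $m_1,\dots,m_Z$. Let $\pi$ be its policy for $g$, and suppose that the hypothesis is valid for $m_i$. Let $x_j$ be the expected number of pulls of arm $j$ that $\pi$ makes in $m_i$ until it reaches $g$. Then $\sum_jx_j\le(1+\epsilon)L-b\le(1+2\epsilon)\lambda$. Exactly one pull succeeds, so
$$1=p_0\sum_jx_j+(p_1-p_0)x_i\le1-2\epsilon+4\epsilon x_i/\lambda.$$
Hence $x_i\ge\lambda/2$.

Let $v_{k,i}$ be the probability that the $k$-th pull of $\pi$ is arm $i$ when all pulls are made to fail. Then $x_i\le\sum_kv_{k,i}(1-p_0)^{k-1}$. Summed over $i$, the right side is at most $1/p_0\le2\lambda$. So at most four indices $i$ are possible.

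We continue with the averaging argument of Auer et al. (2002). Fix $K$ with $16\le K\le Z$. Divide time into intervals of $\Delta=\lfloor K\lambda/(256\epsilon^2)\rfloor$ steps, and use in each an independent uniform choice among $m_1,\dots,m_K$.

Condition on the history before an interval, and let $\mathbb P_i$ be the law of the interval under $m_i$. Each pull of arm $i$ contributes at most
$$\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{32\epsilon^2}\lambda$$
to $\mathrm{KL}(\mathbb P_0,\mathbb P_i)$, and other steps contribute nothing. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_{i=1}^K\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\sqrt{\frac{16\epsilon^2\Delta}{K\lambda}}\le\frac14.$$
At each step, the learner therefore holds a valid hypothesis with probability at most $4/K+1/4\le1/2$.

The fraction of exploration steps thus has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. The same holds for some fixed realization of the sequence. Taking $K=\min\{N,Z\}$ with $F$ intervals gives the first term of the bound, and taking $K=Z$ with $N$ intervals gives the second. We use whichever is larger.

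**Part (b).** This is the usual tradeoff between detection delay and false alarms (Lai, 1998). We may assume that $X$ is an integer. In $m_0$, reaching $g$ takes at least $b+1/p_0>(1+\epsilon)L$ expected steps. So valid hypotheses exclude $g$ in $m_0$ and include it in $m_1$.

Call a step *marked* if the learner then holds a hypothesis that includes $g$. For $2\le t\le T-X$, let $E_t$ be the event that at most $X$ steps before $t$ are marked and some step in $[t,t+X]$ is marked. If the CMP switches from $m_0$ to $m_1$ at time $t$, then $E_t$ has probability at least $1/2$.

Every transition is at least half as likely in $m_0$ as in $m_1$. So $E_t$ has probability at least $2^{-X-2}$ when $m_0$ is in force throughout.

Choose $\lfloor(T-1)/(X+1)\rfloor$ disjoint windows $[t,t+X]$. At most $X+1$ of the corresponding events can occur together. Taking expectations under $m_0$ gives
$$\Big\lfloor\frac{T-1}{X+1}\Big\rfloor\,2^{-X-2}\le X+1,$$
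and therefore $X=\Omega(\log T)$. ∎
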